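# Neuron by Neuron: Optimal Exponents for the Betti Number Bounds of Dense Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Betti numbers of a class region measure the capacity of a classifier. Yang, Sang and Cremers bounded them layer by layer for dense networks of non-increasing width, and asked for tighter bounds and for lower bounds. We show how far their bounds can be improved. Let $N$ be the number of hidden neurons behind the layer in question. For polynomial activations of degree $r$, the largest Betti numbers of deep networks are $r^{N+o(N)}$, and the stated bound, which is polynomial in the depth, is false. For ReLU, the base 3 is optimal with one hidden layer, where the largest Betti number has order $3^N/\sqrt N$. In deep and wide ReLU networks the growth is $\rho^{N+o(N)}$, for one constant $\rho$ that does not depend on how the widths decrease. We characterize $\rho$ by an extremal problem and prove that $1.626<\rho<1.976$. The same constant governs the number of activation regions, for which the known bases were $1.587$ from below and $2$ from above.

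## 1 Introduction

Choosing the size of a network is a basic problem in deep learning, and topology offers a criterion for it. If a class has many components or holes, the network must be large enough to produce a region with as many [2, 7]. This criterion is only as useful as our knowledge of the largest Betti numbers that an architecture can produce.

Yang, Sang and Cremers [1] studied the pre-image of a class on each layer of a dense network with non-increasing widths. Suppose the layer has width $n_0$ and is followed by $L$ hidden layers with $N$ neurons in total. For two classes, their bounds read

$$b_k\le rL\,(2rL-1)^{n_0-1}\quad\text{(degree } r\text{)},\qquad\qquad b_k\le 3^{\,n_0+N}-1\quad\text{(ReLU)}.\tag{1}$$

With more classes, both gain a factor exponential in the number of classes. They leave tighter bounds and lower bounds as future work.

In this paper we ask by what factor one neuron can multiply the Betti numbers. This factor is the base of the exponent in the best possible bound.

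### 1.1 Our Contribution

a) For polynomial activations we prove upper and lower bounds with the same base $r$, on every non-increasing architecture (Theorem 1).

b) For deep ReLU networks we prove upper and lower bounds with the same base $\rho$, and we show that

$$7^{1/4}\le\rho\le\sqrt{\sqrt5+5/3}$$

(Theorem 2). So folding each coordinate separately is not optimal, and a deep ReLU network cannot gain a full bit per neuron. We do not determine the numerical value of $\rho$.

c) We remove $n_0$ and the number of classes from the ReLU bound. The remaining base 3 cannot be lowered, because one hidden layer attains the new bound up to a constant factor for every $k\le N/2-1$ (Theorem 3).

d) The examples in a)–c) have non-increasing widths and weight matrices of full rank, as assumed in [1].

## 2 Background

### 2.1 Homology and Betti Numbers

We write $b_k(X)$ for the rank of $H_k(X)$, $\tilde b_k(X)$ for the rank of the reduced group, and $b(X)=\sum_k b_k(X)$. All our class regions are semi-algebraic, so $b_0$ counts their connected components.

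### 2.2 Grids

Let $\mathcal G(N,r)$ be the cube $[1,r]^N$ divided into unit cubes. Let $s_k(N,r)$ be the rank of its group of reduced cellular $k$-cycles. Every subcomplex $K$ satisfies $\tilde b_k(K)\le s_k(N,r)$, with equality for the $k$-skeleton.

The grid is contractible, so $s_k+s_{k-1}$ is its number of $k$-cells, where $s_{-1}=1$. Hence $1+(1+t)\sum_{k\ge0}s_kt^k=(r+(r-1)t)^N$, which gives

$$s_k(N,r)=(r-1)^{k+1}\sum_{m=k}^{N-1}\binom mk r^{m-k}.\tag{2}$$

### 2.3 Preliminary Results

For polynomial activations, Bianchini and Scarselli [2] proved an upper bound of order $r^{Ln_0}$ and a lower bound of order $2^L$. Milnor's theorem [14], applied with one variable per neuron, gives the base $2r-1$. Theorem 1 closes the gap in the base.

For ReLU, Ergen and Grillo [3] constructed regions whose Betti numbers grow exponentially with depth. Their construction gains at most $\sqrt2$ per neuron. More is known about activation regions. The foldings of Montúfar et al. [4] gain $3^{1/3}$ per neuron, and those of Serra et al. [5] gain $4^{1/3}=1.587\ldots$. The upper bound $2^N$ of [4] was refined in [5, 6], but the refinements keep the base 2 when the width equals the input dimension and grows. To our knowledge, $4^{1/3}$ and $2$ were the best published bases. Theorem 2 improves both.

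The activation matters here. If it is an increasing bijection of $\mathbb R$, then non-increasing networks of full rank have connected class regions [8].

We borrow several ideas. Replication by folding is from [4]. Cubical models built from sign vectors appear in [9], and the transversality of generic ReLU networks in [10]. Sums of Chebyshev polynomials go back to Chmutov [13]. Keiding [12] used the Upper Bound Theorem to count Nash equilibria, a related complementarity problem. Lemma 3 has an analogue for sparse polynomial systems, due to El Hilany [18].

## 3 Homological Structure of Class Regions

The pre-image of a class on a layer depends only on the later layers, so we call that layer $0$. A network with $n$ classes computes

$$z^0=x\in U,\qquad y^i=W^iz^{i-1}+B^i\in\mathbb R^{n_i},\qquad z^i=\sigma(y^i)\quad(1\le i\le L),$$

and the scores $F=W^{L+1}z^L+B^{L+1}\in\mathbb R^n$. Put $N=n_1+\dots+n_L$. The architecture is *non-increasing* if $n_0\ge n_1\ge\dots\ge n_L\ge n\ge2$.

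As in [1], we take $U=\mathbb R^{n_0}$ for polynomial $\sigma$, and $U=\mathbb R^{n_0}_{\ge0}$ for the ReLU $\sigma(t)=t^+=\max(t,0)$. The class region, with its ties included, is

$$S=\{x\in U: F_1(x)\ge F_q(x)\text{ for all }q\}.$$

Prefixing the layer $x\mapsto x^+$ turns each ReLU example into one on all of $\mathbb R^{n_0}$, whose region deformation retracts onto $S$.

### 3.1 Combinatorial Structure of Dense Layers

Cut the real line at $r-1$ points into closed intervals $I_1,\dots,I_r$. Assign $I_a$ to the vertex $a$ of $[1,r]$, and the point $I_a\cap I_{a+1}$ to the edge $[a,a+1]$. Taking products assigns a box $I_\tau\subset\mathbb R^N$ to each cell $\tau$ of $\mathcal G(N,r)$. All proofs are in the appendix.

**Lemma 1.** *Let $X$ be a closed semi-algebraic set and let $y:X\to\mathbb R^N$ be continuous and semi-algebraic. Suppose each $X_\tau=y^{-1}(I_\tau)$ is empty or contractible. Then $X$ is homotopy equivalent to the subcomplex $\{\tau:X_\tau\ne\emptyset\}$ of $\mathcal G(N,r)$.*

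For a ReLU network we cut at $0$ and let $y$ list all pre-activations. Once their weak signs are fixed, the network is affine. So each $S_\tau$ is convex, and Lemma 1 applies with $r=2$.

The next lemma uses the fact that ReLU outputs are nonnegative. Put $\alpha=\sqrt5$ and $\beta=5/3$.

**Lemma 2.** *Let $\Lambda\subset\mathbb R^m$ be an affine subspace of codimension $k$. The nonnegative points of $\Lambda$ have at most $\alpha^{m-k}\beta^k$ different supports.*

A *square system* is a ReLU network $G:\mathbb R^d\to\mathbb R^d$, with $d\ge1$ and arbitrary widths, in which each output is an affine function of one hidden layer. Different outputs may use different layers. A zero of $G$ is *regular* if no pre-activation vanishes there and the Jacobian is invertible. Let $|G|$ be the number of hidden neurons and $\mu(G)$ the number of regular zeros. Define

$$\rho=\sup_G\ \mu(G)^{1/|G|}.$$

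**Lemma 3.** *The following square system has four neurons and at least seven regular zeros:*

$$G_1(u,v)=u^++v^+-4(u+v-5)^+-2,\qquad G_2(u,v)=3u^+-3v^+-2(u-v+33)^++66.$$

### 3.2 Betti Numbers of Non-Increasing Architectures

We obtain the upper bounds by counting solutions of systems of equations. For ReLU we count the same solutions twice. From the input side, a layer is a hyperplane arrangement, which has few cells when few equations remain. From the output side, it is a polyhedron, which has few faces when many equations remain. The product of the two counts is small in either case. The lower bounds come from composing maps with many pre-images.

**Theorem 1.** *Fix $r\ge2$ and a non-increasing architecture. Every network with a polynomial activation of degree at most $r$ satisfies*

$$b(S)\le(3eN/n_1)^{n_1}\,r^N.$$

*With the Chebyshev polynomial $T_r$ as activation, there are weights of full rank for which*

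$$b_0(S)\ge9^{-n_1}\,r^N.$$

**Theorem 2.** *For ReLU networks with non-increasing architecture, the following hold.*

1. *Every network satisfies $b(S)\le(3eN/n_1)^{n_1}\rho^N$. Its number of activation patterns lies between $b_0(S)$ and this same bound.*
2. *For each $1<\lambda<\rho$ there is a constant $C$ such that every architecture has weights of full rank with $b_0(S)\ge C^{-(n_1+L)}\lambda^N$.*
3. *We have $1.626<7^{1/4}\le\rho\le\sqrt{\alpha+\beta}<1.976$.*

*Explicitly, $b_0(S)\ge7^{(N-n_1)/4-L}$ is always attainable. If all hidden widths equal a multiple $w$ of 4, then $b_0(S)\ge7^{w(L-1)/4}$ is attainable.*

The factor $(3eN/n_1)^{n_1}$ is $e^{o(N)}$ when $n_1=o(N)$. In shallow networks it is not negligible, and the base is larger.

**Theorem 3.**

1. *Every ReLU network, with any widths and any number of classes, satisfies $\tilde b_k(S)\le s_k(N,2)$. For $0\le k\le N-3$, the architecture $L=1$, $n_0=n_1=n=N$ has weights of full rank with $\tilde b_k(S)=s_k(N-2,2)$. For $k\le N/2-1$ these two numbers differ by a factor of at most 21. The maximum of either over $k$ is $\Theta(3^N/\sqrt N)$.*
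2. *Let $L=1$ and $\operatorname{rank}W^1=N$. Allow any number of classes and any polynomial activation of degree at most $r$. Then the maximum of $\tilde b_k(S)$ is exactly $s_k(N,r)$.*

## 4 Consequences for Architecture Selection

### 4.1 Expression Ability

Consider any sequence of non-increasing architectures with $n_1+L=o(N)$. One example is constant width, with width and depth both tending to infinity. By Theorems 1 and 2,

$$\big(\max b_0(S)\big)^{1/N}\ \text{ and }\ \big(\max b(S)\big)^{1/N}\ \longrightarrow\ \begin{cases}r&\text{for degree }r,\\ \rho&\text{for ReLU.}\end{cases}$$

On this scale only the total number of neurons matters. In this regime, $(1+o(1))\log_\rho M$ ReLU neurons are necessary and sufficient to produce $M$ components. The number $\log_\rho M$ lies between $1.017\log_2M$ and $1.425\log_2M$. A rule based on (1) would accept about $0.631\log_2M$ neurons, which is too few.

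A ReLU and a quadratic activation both have two monotone branches. By Theorem 3, both have base 3 with one hidden layer and enough classes. Depth separates them, since the quadratic base becomes 2 and the ReLU base falls below 2.

### 4.2 Interpretation of the Earlier Bounds

The ReLU bound of [1] follows from Theorem 3.

The polynomial bound of [1] fails. Take $r=2$, all widths equal to 2, and two classes. The construction in Theorem 1 gives at least $4^{L-1}$ components, while (1) allows $2L(4L-1)$. For $L=5$ these numbers are 256 and 190. The cause is Lemma 1 of [1], which gives a composition of $L$ polynomials of degree $r$ the degree $rL$ instead of $r^L$.

## 5 Conclusion and Future Work

The optimal base is $r$ for deep polynomial networks, $3$ for ReLU networks in general, and $\rho$ for deep and wide ReLU networks. The value of $\rho$ remains open. Any single square system with $\mu(G)>7^{|G|/4}$ would improve the lower bound for all deep and wide non-increasing architectures at once. It is also open how far the prefactor $(3eN/n_1)^{n_1}$ can be reduced.

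## A Appendix

The classical results (R1)–(R5) are stated in A.4.

### A.1 Proof of Lemma 1

If $\tau'$ is a face of $\tau$, then $X_\tau\subset X_{\tau'}$. So $K=\{\tau:X_\tau\ne\emptyset\}$ is a subcomplex.

The sets $X_v$, for the vertices $v$ of $K$, cover $X$. If some vertices lie in no common cell of the grid, their sets have empty intersection. Otherwise the intersection is $X_\tau$, where $\tau$ is the smallest cell containing them.

The open stars of the same vertices in $K$ intersect exactly when $\tau\in K$. Their intersection is then the open star of $\tau$, which is star-shaped about the centre of $\tau$. The two covers have the same nerve, and (R1) gives $X\simeq K$. ∎

### A.2 Proof of Lemma 2

Assume that $\Lambda$ has a nonnegative point. Intersect $\Lambda\cap\mathbb R^m_{\ge0}$ with $\{\sum z_i\le R\}$, taking $R$ so large that every support still occurs. The result is a polytope of some dimension $p\le m-k$ with at most $m+1$ facets. The support is constant on the relative interior of each face.

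For $i\le p/2$ we have $2^{p-i}\le5^{p/2}(2/5)^i$. By (R3), the number of supports is therefore at most

$$2\sum_{i\le p/2}\binom{m-p+i}{i}2^{p-i}\le2\cdot5^{p/2}\sum_{i\ge0}\binom{m-p+i}{i}\Big(\frac25\Big)^i=\frac{10}3\,\alpha^p\beta^{m-p}\le\frac{10}3\,\alpha^{m-k}\beta^k.$$

The last step uses $\alpha>\beta$.

Now apply this bound to $\Lambda^t\subset\mathbb R^{tm}$. Its number of supports is the $t$-th power of the original number. Taking $t$-th roots and letting $t\to\infty$ removes the factor $10/3$. ∎

### A.3 Proof of Lemma 3

Substitution shows that $G$ vanishes at the seven points below. The table shows that each is regular.

| $(u,v)$ | $u+v-5$ | $u-v+33$ | $\nabla G_1$ | $\nabla G_2$ | determinant |
|---|---|---|---|---|---|
| $(1,1)$ | $-3$ | $33$ | $(1,1)$ | $(1,-1)$ | $-2$ |
| $(3,3)$ | $1$ | $33$ | $(-3,-3)$ | $(1,-1)$ | $6$ |
| $(2,-1)$ | $-4$ | $36$ | $(1,0)$ | $(1,2)$ | $2$ |
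| $(18,-9)$ | $4$ | $60$ | $(-3,-4)$ | $(1,2)$ | $-2$ |
| $(-1,2)$ | $-4$ | $30$ | $(0,1)$ | $(-2,-1)$ | $2$ |
| $(-9,18)$ | $4$ | $6$ | $(-4,-3)$ | $(-2,-1)$ | $-2$ |
| $(-12,22)$ | $5$ | $-1$ | $(-4,-3)$ | $(0,-3)$ | $12$ |

∎

### A.4 Related Results

**(R1) Nerve theorem** [15]. Let a closed semi-algebraic set have a finite cover by open sets, or by closed semi-algebraic sets. If all nonempty intersections are contractible, the set is homotopy equivalent to the nerve of the cover.

**(R2) Stability** (a standard consequence of semi-algebraic triviality [16]). Let $U$ be closed and semi-algebraic, let $g$ be continuous and semi-algebraic, and put $X=\{x\in U:g(x)\ge0\}$. For every large closed ball $Q$ about the origin, the inclusion $X\cap Q\subset X$ is a homotopy equivalence. For small $\varepsilon>0$, so is the inclusion of $X\cap Q$ in $X^\varepsilon=\{x\in U\cap Q:g(x)\ge-\varepsilon\}$.

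It follows that $b(X)\le b(X')$ whenever $X\cap Q\subset X'\subset X^\varepsilon$.

**(R3) Upper Bound Theorem** [11]. A $p$-dimensional polytope with at most $f$ facets, $f>p$, has at most $\sum_{i=0}^p2^ih_i$ nonempty faces. Here $h_i=h_{p-i}=\binom{f-p-1+i}{i}$ for $i\le p/2$.

**(R4) Schläfli's bound.** On a $k$-dimensional affine space, $m$ affine functions take at most $\sum_{j\le k}\binom mj$ sign vectors without zero entries.

**(R5) Bihomogeneous Bézout theorem** [17]. Consider $c$ equations of bidegree at most $(r,0)$ and $M$ equations of bidegree at most $(r-1,1)$ on $\mathbb C^M\times\mathbb C^c$. They have at most $\binom Mc r^c(r-1)^{M-c}$ isolated solutions.

### A.5 Related Lemmas

Let $V$ be a Euclidean space or a closed orthant. Open sets and boundaries are taken relative to $V$.

A continuous map $f:V\to\mathbb R^a$ has *multiplicity $\mu$* if there are a point $c$ and $\mu$ disjoint bounded open sets $O$ with $c\in\operatorname{int}f(O)$ and $c\notin f(\partial O)$. Multiplicities multiply under Cartesian products. A square system $G$ has multiplicity $\mu(G)$.

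A *well* of a continuous function $\nu:V\to\mathbb R$ is a bounded open set $O$ such that $\nu$ vanishes somewhere in $O$ and $\nu>1$ on $\partial O$.

Suppose a network has scores $F_1=1-\nu$ and $F_2=\dots=F_n=0$. For each well $O$, the set $S\cap O$ is nonempty, and it is open and closed in $S$. So $b_0(S)$ is at least the number of disjoint wells. This argument uses only strict inequalities between scores on compact sets. It therefore survives small changes of the weights, and **the weights can be taken of full rank**.

**Lemma 4.** *Let $f:V\to\mathbb R^a$ have multiplicity $\mu$. Let $g$, defined on $\mathbb R^a$, have multiplicity $\mu'$ (respectively, $\mu'$ disjoint wells). Then for some map $A(u)=tu+u_0$ with $t>0$, the composite $g\circ A\circ f$ has multiplicity $\mu\mu'$ (respectively, $\mu\mu'$ disjoint wells).*

*Proof.* Let $O_i$ and $O'_j$ be the sets for $f$ and for $g$. By compactness, some open ball $D$ lies in every $f(O_i)$ and misses every $f(\partial O_i)$. Choose $A$ so that $A(D)$ contains the closure of every $O'_j$.

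The sets $O_{ij}=O_i\cap(Af)^{-1}(O'_j)$ are disjoint, bounded and open, and $Af(O_{ij})=O'_j$. Let $x\in\partial O_{ij}$. Then $f(x)\in D$, so $x\notin\partial O_i$. Hence $x\in O_i$ and $Af(x)\in\partial O'_j$. The sets $O_{ij}$ thus have the required properties. ∎

For a square system with hidden widths $m_1,\dots,m_H$, let $d_i$ be the number of outputs read from layer $i$. Put $k_i=d_i+\dots+d_H$. At a regular zero, let $J_i$ be the set of active neurons in layer $i$.

Fixing $J_1,\dots,J_H$ makes the system an invertible affine map, so these sets determine the zero. The $k_i$ outputs read from layers $i,\dots,H$ have independent gradients and factor through the active neurons of layer $i$. Hence

$$k_i\le|J_i|\le m_i.\tag{3}$$

**Lemma 5.** *Every square system satisfies $\mu(G)^2\le(\alpha+\beta)^{|G|}$.*

*Proof.* We count the sequences $(J_1,\dots,J_H)$ of regular zeros in two orders.

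*Forward.* Fix sets $J_1,\dots,J_{i-1}$ that occur. Then $y^i$ and the $d-k_i$ outputs read before layer $i$ are known affine functions of the input. These outputs have independent linear parts, so they vanish on an affine space of dimension $k_i$. By (R4), there are at most $\sum_{j\le k_i}\binom{m_i}j$ choices for $J_i$.

*Backward.* Fix sets $J_{i+1},\dots,J_H$ that occur. The other $k_i$ outputs are then known affine functions of $z^i\in\mathbb R^{m_i}$. Their linear parts are independent, because their gradients with respect to the input are independent at a regular zero. So $z^i$ is a nonnegative point of a known affine subspace of codimension $k_i$, and $J_i$ is its support. By Lemma 2, there are at most $\alpha^{m_i-k_i}\beta^{k_i}$ choices for $J_i$.

Multiplying the two bounds and using $\alpha>\beta$ gives

$$\mu(G)^2\le\prod_i\sum_{j\le k_i}\binom{m_i}j\alpha^{m_i-k_i}\beta^{k_i}\le\prod_i\sum_{j\le k_i}\binom{m_i}j\alpha^{m_i-j}\beta^{j}\le(\alpha+\beta)^{|G|}.\qquad∎$$

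The next lemma runs any square system at constant width. It starts a new copy of the system in every layer.

**Lemma 6.** *Let $G$ be a square system with $m$ neurons, $H$ hidden layers and $\mu\ge2$ regular zeros. Let $a\ge m$ and $\ell>H$. Then some ReLU network $\nu:\mathbb R^a_{\ge0}\to[0,\infty)$, with $\ell$ hidden layers of width at most $m$, has $\mu^{\ell-H}$ disjoint wells.*

*Proof.* Put $\kappa=\sum_i i\,d_i=\sum_ik_i$. By (3), $\kappa\le m$. Equality would force every neuron to be active at every regular zero, and then $\mu\le1$. So $\kappa<m$.

*The function.* Divide the coordinates of $\mathbb R^\kappa$ into groups $(i,s)$ of size $d_i$, for $1\le i\le H$ and $s\in\mathbb Z/i\mathbb Z$. Define $G_t:\mathbb R^\kappa\to\mathbb R^\kappa$ as follows. It applies $G$ to the groups $(i,\,t\bmod i)$, $1\le i\le H$. It writes the outputs of layer $i$ into the group $(i,\,t\bmod i)$, and it fixes all other groups. Each $G_t$ is a product of $G$ with an identity map, so it has multiplicity $\mu$.

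The map $f(x)=(x_1,\dots,x_{\kappa-1},\,x_\kappa+\dots+x_a)$ has multiplicity 1 on the orthant. To see this, take $c=(1,\dots,1)$ and $O=[0,2)^a$. The function

$$\nu_0(u)=\sum_{j=1}^\kappa u_j^++\Big(-\sum_{j=1}^\kappa u_j\Big)^+$$

is positively homogeneous and is positive away from $0$, so it has a well.

Compose $f,G_0,G_1,\dots,G_{\ell-H-1},\nu_0$ in this order, inserting the maps of Lemma 4. The composite has $\mu^{\ell-H}$ disjoint wells.

*The network.* The map $f$ is linear and the inserted maps act coordinatewise, so they can be absorbed into the weights and biases. Place the neurons of $G_t$ in layers $t+1,\dots,t+H$. It produces the group $(i,\,t\bmod i)$ at layer $t+i$. This is exactly where the next user of that group, $G_{t+i}$, reads its input.

Fix a layer $h<\ell$. For each $j=1,\dots,H$, put $t=h-j$.

- If $G_t$ is in the composite, it uses $m_j$ neurons of this layer.
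- Otherwise the groups $(i,\,t\bmod i)$ with $i\ge j$ are idle. They have $k_j\le m_j$ coordinates in total. Carry each through the layer by one neuron, as $(u+R)^+-R$.

Each group $(i,s)$ is covered by exactly one $j\le i$. For large $R$ the carrying is exact on the closures of all the wells. The layer uses at most $\sum_jm_j=m$ neurons. Finally, layer $\ell$ computes $\nu_0$ with $\kappa+1\le m$ neurons. ∎

### A.6 Proofs of Main Theorems

#### Theorem 1, upper bound

Factor out $\ker W^1$, so that $x\in\mathbb R^d$ with $d\le n_1$. The case $d=0$ is trivial. The points $v=(x,y^2,\dots,y^L)$ form a smooth graph $\Gamma\subset\mathbb R^M$, where $M=d+N-n_1\le N$. It is defined by $M-d$ equations of degree at most $r$ with independent gradients.

Apply (R2) with $g=\min_{q\ge2}(F_1-F_q)$, obtaining a ball $\{|x|^2\le R\}$ and a number $\varepsilon$. Put

$$g_1=R-|x|^2,\qquad g_q=F_1-F_q+\varepsilon_q\quad(2\le q\le n),$$

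with $0<\varepsilon_q<\varepsilon$. These polynomials have degree at most $r$ in $v$. The compact set $X'=\{v\in\Gamma:\text{all }g_q\ge0\}$ satisfies $b(S)\le b(X')$. By Sard's theorem we can choose the $\varepsilon_q$ so that, at every point of $\Gamma$, the vanishing $g_q$ have independent differentials on $\Gamma$.

It follows that

$$\tilde X=\{(v,t)\in\Gamma\times\mathbb R^n:\ t_q^2=g_q(v)\text{ for all }q\}$$

is a closed smooth manifold. Nonnegative square roots give a section of the projection $\tilde X\to X'$. Hence $b(X')\le b(\tilde X)$.

For $I\subset\{1,\dots,n\}$, let $V_I\subset\Gamma$ be the manifold on which $g_q=0$ for all $q\in I$. It is empty if $|I|>d$. Otherwise it has $c=M-d+|I|$ defining equations $h_1,\dots,h_c$. Consider the maps

$$V_I\times\mathbb R^c\to\mathbb R^M,\qquad(v,\lambda)\mapsto\sum_j\lambda_j\nabla h_j(v).$$

Their domains have dimension $M$. By Sard's theorem they have a common regular value $\xi$ at whose pre-images no $\lambda_j$ vanishes.

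We claim that $\xi\cdot v$ is a Morse function on $\tilde X$. Take a point at which exactly the $g_q$ with $q\in I$ vanish. Local coordinates on $\tilde X$ are given by $(t_q)_{q\in I}$ together with coordinates along $V_I$. The point is critical exactly when $v$ is critical on $V_I$. The Hessian is then the direct sum of the Hessian on $V_I$ and a diagonal matrix whose entries are twice the multipliers of the $g_q$. Both are nondegenerate by the choice of $\xi$.

The critical points on $V_I$ give nonsingular solutions of the system $h_j=0$, $\sum_j\lambda_j\nabla h_j=\xi$. By (R5), their number is at most

$$\binom{M}{d-|I|}r^M\le(eN/n_1)^{n_1}r^N.$$

Each has at most $2^{n-|I|}$ lifts to $\tilde X$. Since $\sum_I2^{n-|I|}=3^n\le3^{n_1}$, the Morse inequalities give the bound. ∎

#### Theorem 1, lower bound

The polynomial $T_r$ has $r$ simple real zeros, so it has multiplicity $r$. It also has $\lfloor r/2\rfloor\ge r/3$ strict local minima, all of value $-1$. Therefore

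$$\Sigma_p(u)=\sum_{j=1}^p\big(1+T_r(u_j)\big)$$

has $\lfloor r/2\rfloor^p$ strict local minima of value $0$. Small balls about them show that $\Sigma_p$ has multiplicity $\lfloor r/2\rfloor^p$. They are also wells of a large multiple of $\Sigma_p$.

For $i<L$, put $\delta_i=n_i-n_{i+1}$ and define $f_i:\mathbb R^{n_i}\to\mathbb R^{n_{i+1}}$ as follows.

- If $\delta_i=0$, take the Cartesian product of $n_i$ copies of $T_r$.
- If $\delta_i>0$, take the Cartesian product of $n_{i+1}-1$ copies of $T_r$ with $\Sigma_{\delta_i+1}$.

In both cases $f_i$ is the activation followed by an affine map, and its multiplicity is at least $r^{n_i}9^{-\delta_i}$.

Using Lemma 4, compose $f_1,\dots,f_{L-1}$ and a large multiple of $\Sigma_{n_L}$. The number of disjoint wells is at least

$$r^N\,9^{-(n_1-n_L)}\,3^{-n_L}\ge9^{-n_1}r^N.$$

As in A.5, this gives a network of full rank on $\mathbb R^{n_1}$ with that many components. Precomposing with a coordinate projection $\mathbb R^{n_0}\to\mathbb R^{n_1}$ preserves full rank and the homotopy type. ∎

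#### Theorem 2

Part 3 follows from Lemmas 3 and 5.

*Part 1.* Let $d=\operatorname{rank}W^1\le n_1$. The pre-activations depend only on the class of $x$ in $\mathbb R^{n_0}/\ker W^1\cong\mathbb R^d$.

Declare each neuron active or inactive. The pre-activations then become $Px+P'B$, where $B$ lists the hidden biases. The matrices $P$ and $P'$ depend only on the weights and the declaration, and $P'$ is unitriangular. If some rows of $P$ are dependent, the corresponding functions have a common zero only for $B$ in a proper subspace. Call $B$ *generic* if it avoids these finitely many subspaces. For generic $B$, the neurons vanishing at any point have independent gradients, under every declaration compatible with that point.

Apply (R2) with $g=\min_{q\ge2}(F_1-F_q)$. Perturb the biases to generic ones, so slightly that the new function $g'$ satisfies $|g-g'|\le\varepsilon/2$ on $Q$. Then $X'=\{x\in U\cap Q:g'(x)\ge-\varepsilon/2\}$ satisfies $b(S)\le b(X')$. Every $X'_\tau$ is convex. By Lemma 1, $b(X')$ is at most the number of cells $\tau$ for which the polyhedron

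$$C_\tau=\{x\in\mathbb R^d:y(x)\in I_\tau\}$$

of the perturbed network is nonempty.

Such a polyhedron contains no line, because the first layer's pre-activation map is injective on $\mathbb R^d$. So it has a vertex. At a vertex at least $d$ neurons vanish, and by genericity exactly $d$ do. One such point lies in $3^d$ of the sets $C_\tau$.

Fix a set $Z$ of $d$ neurons, and suppose there are points at which exactly these neurons vanish. Restrict the input to the affine space on which the first-layer members of $Z$ vanish. If this space is a point, there is just one such point. Otherwise, delete the neurons of $Z$ and use the pre-activations of its later members as outputs. Discard the layers behind the last output.

The result is a square system with at most $N$ neurons. Each point in question is a zero of it, since the deleted neurons have output $0$ there. The zero is regular by genericity, applied with $Z$ declared inactive. So there are at most $\rho^N$ such points, and

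$$b(S)\le\#\{\tau:C_\tau\ne\emptyset\}\le3^d\binom Nd\rho^N\le(3eN/n_1)^{n_1}\rho^N.\tag{4}$$

For activation patterns, call a neuron active when its pre-activation is positive. Two points of $S$ with the same pattern lie in one convex set $S_\tau$. So there are at least $b_0(S)$ patterns.

For the upper bound, choose one input for each pattern. Lower the biases slightly, starting with the last layer and using ever smaller amounts. This keeps the patterns and makes all pre-activations nonzero at the chosen inputs. A further small perturbation makes the biases generic, and the count in (4) applies.

*Part 2.* Choose a square system with $m$ neurons, $H\le m$ hidden layers and $\mu\ge\lambda^m$ regular zeros. Put $p_i=\lfloor(n_i-1)/m\rfloor$. For $1\le j\le p_1$, put $L_j=\#\{i:p_i\ge j\}$.

For each $j$ with $L_j>H$, take a network $\nu_j$ of depth $L_j$ from Lemma 6. Partition the inputs among these networks, giving each at least $m$. Because the widths do not increase, the networks fit side by side and leave a spare neuron in each layer. The spare neuron carries the sum of the outputs already finished, which is nonnegative. Any other neurons get zero weights.

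The architecture thus computes $\nu=\sum_j\nu_j$. Since every $\nu_j\ge0$, products of wells are wells of $\nu$. Using $p_i\ge n_i/m-1$, we obtain weights of full rank with

$$b_0(S)\ge\mu^{\sum_j(L_j-H)}=\mu^{\sum_ip_i-Hp_1}\ge\mu^{(N-Hn_1)/m-L}\ge\mu^{-(n_1+L)}\lambda^N.$$

If no $j$ has $L_j>H$, these lower bounds are at most 1 and are trivially attained.

Lemma 3 has $\mu=7$, $m=4$ and $H=1$, which gives the first explicit bound. If all hidden widths equal $w=4p$, use $p$ networks of depth $L$. No spare neuron is needed, and there are $7^{p(L-1)}$ wells. ∎

#### Theorem 3

*Part 1.* The upper bound follows from Lemma 1 and Section 2.2.

For the example, put $M=N-2$. Take the hidden layer

$$z_i=(x_i-1)^+\ \ (i\le M),\qquad z_{N-1}=x_{N-1}^+,\qquad z_N=(x_1+\dots+x_N)^+,$$

and the scores

$$F_1=z_{N-1},\qquad F_{i+1}=F_1+z_i-1\ \ (i\le M),\qquad F_N=F_1+z_N-2\sum_{i\le M}z_i-k-\tfrac12.$$

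Both weight matrices are invertible. Since $t-2(t-1)^+=1-|t-1|$, the class region is

$$S=\Big\{x\ge0:\ x_i\le2\ (i\le M),\quad\sum_{i\le M}\big(1-|x_i-1|\big)+x_{N-1}+x_N\le k+\tfrac12\Big\}.$$

It deformation retracts onto its part $X$ where $x_{N-1}=x_N=0$. Apply Lemma 1 to $X$ with $y_i=x_i-1$ for $i\le M$, cutting at $0$. Each $X_\tau$ is convex, and it is nonempty exactly when $\dim\tau\le k$. So $S$ is homotopy equivalent to the $k$-skeleton of $\mathcal G(M,2)$, and $\tilde b_k(S)=s_k(N-2,2)$.

Write $a_m=\binom mk2^{m-k}$. For $k\le N/2-1$ we have $a_{N-2}\le4a_{N-3}$ and $a_{N-1}\le16a_{N-3}$. So (2) gives $s_k(N,2)\le21\,s_k(N-2,2)$. For all $k\le N-1$ we also have $a_{N-1}\le s_k(N,2)\le a_N$. By Stirling's formula the maximum over $k$ is $\Theta(3^N/\sqrt N)$.

*Part 2.* Since $W^1$ is surjective, we may use $y=y^1\in\mathbb R^N$ as the input. Then $S=\sigma^{-1}(P)$ for a convex polyhedron $P$. A constant activation is trivial. Otherwise, cut the line into $r$ intervals on which $\sigma$ is strictly monotone.

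The activation maps each box $I_\tau$ homeomorphically onto a convex set. So $S_\tau$ is homeomorphic to the convex set $\sigma(I_\tau)\cap P$. Lemma 1 gives $\tilde b_k(S)\le s_k(N,r)$.

For equality, take $\sigma=T_r$ and $F_1=k+\frac12$. Use $2^N$ further classes with the scores $\sum_i\pm T_r(y_i)$. Then

$$S=\Big\{y:\ \sum_i|T_r(y_i)|\le k+\tfrac12\Big\}.$$

Cut the line at the critical points of $T_r$. At each of them $|T_r|=1$, and each interval contains a zero of $T_r$. So $S_\tau\ne\emptyset$ exactly when $\dim\tau\le k$. By Lemma 1, $S$ is homotopy equivalent to the $k$-skeleton of $\mathcal G(N,r)$, and $\tilde b_k(S)=s_k(N,r)$. ∎
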